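# Identification of oscillator networks from one node with finite precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral network identification assumes that every mode of a network leaves a trace at the measured node. We prove a quantitative form of this assumption for every connected undirected graph whose edge weights are independent, bounded, and have bounded densities. With high probability, and up to a polynomial factor, every entry of every Laplacian eigenvector is bounded below by an exponential of its distance to the largest entry.

We deduce error bounds for networks of $n$ linear second-order oscillators, identical or not, reset to unknown uniformly distributed positions. Suppose that the degrees are bounded, the diameter is $O(\log n)$, and the damping is $O(1/(n\log^2 n))$. Then Dynamic Mode Decomposition recovers all the eigenvalues from $O(n\log^3 n)$ snapshots of one node, each known to $O(\log n)$ digits. With polynomially many resets, the same node reveals the whole weighted graph. Lower bounds for specific graphs show that, with one reset, the number of digits must grow linearly with the diameter, and that the condition on the damping is optimal up to logarithmic factors.

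## 1 Introduction

Inferring a network from the dynamics that it supports is a central inverse problem in engineering and the natural sciences [2]. Most methods need a sensor at every node, and partial input-output data generally leave the structure undetermined [3]. Mauroy and Hendrickx [1] therefore proposed to identify only the Laplacian spectrum. They showed that it can be extracted from a single node by Dynamic Mode Decomposition (DMD), provided that no mode vanishes there. Related schemes use wave dynamics [4, 5], for which DMD is exact on noise-free data [6].

These results do not say whether a large network can be identified in finite precision. A mode can be nonzero at the sensor and still be exponentially small in the number $n$ of nodes. For stable symmetric networks with a fixed stability margin, observation from one node is indeed exponentially ill-conditioned [7], although weakly damped networks are known to behave better [8]. For large networks, [1] turns to a heuristic estimate of two spectral moments. It leaves open the derivation of error bounds and the role of the graph diameter.

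The missing ingredient is a lower bound on the entries of the eigenvectors. Genericity results for weighted Laplacians [9, 10] apply to arbitrary graphs but are qualitative. Quantitative estimates exist for particular geometries, such as dense Erdős–Rényi graphs [11] and disordered strips [12]. Error bounds for frequency estimation [13] take the amplitudes and the separation of the modes as hypotheses.

In this paper, the graph is connected and undirected but otherwise arbitrary, and its weights are independent and bounded, with bounded densities. Our main result (Theorem 1) implies that, with high probability, *every* unit eigenvector has modulus at least $(2\Delta)^{-O(D)}$ at the sensor. Here $\Delta$ bounds the degrees and $D$ bounds the distance to the sensor. For graphs of bounded degree and logarithmic diameter, and for all graphs of bounded diameter, this bound is an inverse polynomial in $n$.

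We apply it to linear second-order oscillators with damping $\gamma$, reset to unknown uniformly distributed positions. For bounded degrees and logarithmic diameter, DMD recovers the entire spectrum from one node and loses only $O(\log n+\gamma n\log^3 n)$ digits (Theorem 2). At the same precision, polynomially many resets determine all the edges, their weights, and the natural frequency of each unit (Theorem 3). Conversely, there are graphs on which any method using one reset loses a number of digits proportional to $D$, or to $\gamma n/\log n$ (Theorem 4).

We use spectral averaging [14], fractional moments [15], and interlacing [16] from the theory of random operators. The new steps are a lower bound on individual resolvent entries on an arbitrary graph, and an identity that transfers this bound to eigenvectors. The passage from modal amplitudes to the graph is standard independent component analysis [17, 18]. The lower bound involving the damping is a counting argument in the manner of [19].

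Section 2 describes the model. Section 3 bounds the eigenvectors and the separation of the eigenvalues. Section 4 contains the identification and impossibility results, and Section 5 concludes. The remaining proofs and the algorithms are in the appendices.

## 2 Problem statement

### 2.1 Network and measurements

Let $\mathcal G=(V,E)$ be a connected simple undirected graph with $n\ge2$ vertices, and let $o\in V$ be the measured node. The integers $\Delta,D\le n$ are upper bounds on the number of neighbors of a vertex and on its distance to $o$. Note that $n\le(2\Delta)^D$. We make three assumptions.

**(i) Weights.** The weights $w_e$, $e\in E$, are independent, take values in $[0,1]$, and have densities bounded by $\rho\geq1$. We set $w_{uv}=0$ if $u$ and $v$ are not adjacent.

**(ii) Dynamics.** For fixed parameters $a_v\in[1,2]$ and $\gamma\in[0,1/2]$,
$$\ddot x_v+2\gamma\dot x_v+a_vx_v=\sum_u w_{uv}(x_u-x_v),\qquad v\in V. \tag{1}$$

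**(iii) Resets.** At each reset, $x(0)$ is drawn uniformly from $[-1,1]^n$, independently of the weights and of the other resets. The velocity $\dot x(0)\in[-1,1]^n$ is arbitrary.

Assumption (i) covers prescribed weights subject to independent uniform perturbations of width $1/\rho$, as in smoothed analysis [20]. Some assumption of this kind is needed: two identical leaves attached to one vertex with equal weights carry a mode that vanishes everywhere else.

Let $\mathbf 1_v$ be the unit vector of the vertex $v$. For an arbitrarily oriented edge $e=(u,v)$, set $b_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_e\psi=b_e^T\psi$. The Laplacian and stiffness matrices are
$$L=\sum_{e}w_eb_eb_e^T,\qquad H=H(w)=L+\operatorname{diag}(a_v).$$
The eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $H$ lie in $J=[1,\Lambda]$, where $\Lambda=2\Delta+2$. We denote orthonormal eigenvectors by $\psi_k$. For identical units, the Laplacian eigenvalues are $\lambda_k-\lambda_1$.

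With the sampling period $\tau=\Lambda^{-1/2}$, a reset yields real data $y_0,\dots,y_{2N-1}$ such that
$$|y_j-x_o(j\tau)|\le\varepsilon .$$
The errors are otherwise arbitrary. The algorithms receive only the data, $\tau$, and $\varepsilon$. They do not know the graph, $n$, $a_v$, $\gamma$, or the initial states.

### 2.2 How much precision is needed?

We seek a factor $\mathcal K$ such that errors of size $\varepsilon\le1/\mathcal K$ in the data produce errors of size at most $\mathcal K\varepsilon$ in the result. Thus $\log\mathcal K$ measures the number of digits lost. For a failure probability $\delta\in(0,1/2]$, the answer will involve
$$B_0=D\log(2\rho\Delta)+\log\frac1\delta,\qquad B=B_0+\gamma\rho\sqrt\Delta\,nD^2\log n,\qquad N_0=\rho\Delta nD^2B_0. \tag{2}$$
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3 Modes of a randomly weighted network

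For $z\in J$, we write $A=H-zI$ and $G=A^{-1}$. Each weight multiplies a matrix of rank one. Every minor of $A$ is therefore *multi-affine* in $w$, that is, affine in each weight separately. We disregard the finitely many $z$ for which a principal minor vanishes identically in $w$. Submatrices are denoted by $A_{I_1,I_2}$ and principal submatrices by $A_U$. An empty determinant equals one.

### 3.1 Averaging over the weights

**Lemma 1.** *Let $p\not\equiv0$ be a real multi-affine polynomial, $F\subseteq E$, and $\partial_F=\prod_{f\in F}\partial/\partial w_f$. For $0<s<1$,*
$$\mathbb E\,|\partial_Fp/p|^s\le\left(\frac{(2\rho)^s}{1-s}\right)^{|F|}.$$

*Proof.* We may assume that $F\neq\emptyset$ and $\partial_Fp\not\equiv0$. Take $f\in F$ and $q=\partial_fp$. Then
$$\frac{\partial_Fp}{p}=\frac{\partial_{F\setminus f}\,q}{q}\cdot\frac1{w_f-t},$$
where neither $q$ nor $t$ depends on $w_f$. The average of $|w_f-t|^{-s}$ over $w_f$ is at most $\rho\int_{|u|\le1/(2\rho)}|u|^{-s}du=(2\rho)^s/(1-s)$. The result follows by induction on $|F|$. ∎

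The next lemma lets us evaluate resolvent estimates at the eigenvalues themselves. For a measurable set $\mathcal S\subseteq[0,1]^E\times J$, let
$$\mu(\mathcal S)=\int_J\mathbb P\big((w,z)\in\mathcal S\big)\,dz .$$
We call an edge $e$ *steep* for a unit vector $\psi$ if $|\nabla_e\psi|\ge n^{-3/2}/2$.

**Lemma 2.** *The following holds with probability at least $1-2\rho n^5\mu(\mathcal S)$. For every unit eigenvector $\psi$ of $H(w)$, with eigenvalue $\lambda$, and every edge $e$ that is steep for $\psi$, there is $w'\in[0,1]^E$, equal to $w$ outside $e$, such that $(w',\lambda)\notin\mathcal S$.*

*Proof.* Fix $e$ and the other weights. Let $\phi(z)$ be the conditional probability that $(w,z)\in\mathcal S$, and let $H_t$ be the matrix with $w_e=t$. Its analytic eigenvalue branches satisfy $\lambda_k'(t)=(\nabla_e\psi_k(t))^2$.

If $z$ is not an eigenvalue of $H_0$, the affine function $t\mapsto\det(H_t-zI)$ has at most one zero, and the kernel at that zero has dimension one. Hence the ranges of the branches overlap in at most finitely many points, and
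$$\int_0^1b_e^T\phi(H_t)b_e\,dt=\sum_k\int_0^1\phi(\lambda_k(t))\lambda_k'(t)\,dt\le\int_J\phi(z)\,dz .$$
It follows that $\mathbb E\,b_e^T\phi(H)b_e\le\rho\mu(\mathcal S)$.

If the conclusion fails for $e$ and $\psi$, then $\phi(\lambda)=1$, so that $b_e^T\phi(H)b_e\ge1/(4n^3)$. Apply Markov's inequality and sum over the at most $n^2/2$ edges. ∎

### 3.2 A lower bound on all the eigenvectors

The next two lemmas hold for any choice of the vertex $o$. We set
$$g=G\mathbf 1_o,\qquad \Gamma_{ff'}=b_f^TGb_{f'} .$$

**Lemma 3.** *If $v$ is at distance $d\ge1$ from $o$, then $\mathbb E\,|g(v)|^{-1/4}\le(2\rho\Delta)^{Cd}$.*

*Proof.* Take a shortest path from $o$ to $v$, with vertex set $P$ and edge set $F$, and let $U=V\setminus P$. Write $g(v)=q/\det A$, where $q$ is a cofactor.

The Schur complement of $A_U$ in $A$ is $L_F+S$, where $L_F$ is the weighted Laplacian of the path. Neither $S$ nor $A_U$ depends on the weights in $F$. Moreover,
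$$q=\det A_U\cdot\operatorname{adj}(L_F+S)_{ov}.$$
The last factor is, up to sign, a minor of order $d$. Its part of degree $d$ in the path weights is $\operatorname{adj}(L_F)_{ov}=\prod_{f\in F}w_f$, by the matrix-tree theorem. Therefore $\partial_Fq=\det A_U$ and
$$\frac1{g(v)}=\frac{\partial_Fq}{q}\cdot\frac{\det A}{\det A_U}. \tag{3}$$
By Lemma 1, the first factor has moment of order $1/2$ at most $(8\rho)^{d/2}$.

For the second factor, expand $\det A$ over permutations $\pi$, and group them according to the values $\pi(u)$ and $\pi^{-1}(u)$ for $u\in P$. Only the groups in which these values are equal or adjacent to $u$ contribute, and there are at most $(\Delta+1)^{2d+2}$ of them. Each contributes a signed product of at most $2d+2$ entries of $A$, multiplied by a minor $\det A_{U\setminus I_1,U\setminus I_2}$. The entries are bounded by $\Lambda$. The sets $I_1,I_2\subseteq U$ consist of neighbors of $P$, and $|I_1|=|I_2|\le d+1$.

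Let $Z=A_U^{-1}$. Jacobi's complementary minor identity gives
$$\left|\frac{\det A_{U\setminus I_1,U\setminus I_2}}{\det A_U}\right|=|\det Z_{I_2,I_1}|\le|\det(I+iZ_{I_1\cup I_2})|\le\sum_{T\subseteq I_1\cup I_2}|\det Z_T|. \tag{4}$$
The first inequality holds because every minor of a real symmetric matrix with eigenvalues $t_j$ is bounded by $\prod_j(1+t_j^2)^{1/2}$.

For each $u\in T$, choose one edge from $u$ to $P$. Its weight enters $A_U$ only through the diagonal entry at $u$. If $F_T$ is the set of these edges, then
$$\det Z_T=\frac{\det A_{U\setminus T}}{\det A_U}=\frac{\partial_{F_T}\det A_U}{\det A_U}.$$
By Lemma 1 and the subadditivity of the square root, the moment of order $1/2$ of (4) is at most $(1+\sqrt{8\rho})^{2d+2}\le(16\rho)^{d+1}$. Consequently,
$$\mathbb E\,|\det A/\det A_U|^{1/2}\le\big(16\rho\Lambda(\Delta+1)^2\big)^{d+1}.$$
The Cauchy–Schwarz inequality applied to (3) concludes the proof. ∎

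Lemma 2 will represent an eigenvector as a multiple of $Gb_e$. The entry of this vector at $o$ is $\nabla_eg$, a difference of two of the numbers bounded in Lemma 3. The following deterministic lemma excludes cancellation in this difference.

**Lemma 4.** *Let $e\in E$, $\varphi=Gb_e$, and $0<\theta\le1$. Assume that*

- *(a) $\|G\|\le1/\theta$;*
- *(b) $|z-a_v|\ge\theta$ and $|g(v)|\ge\theta$ for each endpoint $v\ne o$ of $e$;*
- *(c) $|\Gamma_{ff'}\nabla_fg|\le|\nabla_{f'}g|/\theta$ for all $f,f'\in E$.*

*Then $|\varphi(o)|\ge\theta^7|\nabla_e\varphi|/(4n^2\Delta^2)$.*

*Proof.* We may assume that $\nabla_e\varphi\ne0$. Let $\chi(u)=\varphi(u)-\varphi(o)$, so that $\chi(o)=0$ and $\nabla_f\chi=\Gamma_{fe}$. Some endpoint $v\neq o$ of $e$ satisfies $|\chi(v)|\ge|\nabla_e\varphi|/2$. Row $v$ of $Ag=\mathbf 1_o$ reads
$$\sum_{u}w_{uv}\big(g(v)-g(u)\big)=(z-a_v)g(v).$$
By (b), there is an edge $f=(v,v')$ with $|\nabla_fg|\ge\theta^2/\Delta$.

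Set $h=Gb_f$. We compute $(\chi g)^TAh-(\chi h)^TAg$ in two ways, where products of vectors are entrywise. Since $Ah=b_f$, $Ag=\mathbf 1_o$, and $\chi(o)=0$, it equals $\nabla_f(\chi g)$. On the other hand, the contribution of $\operatorname{diag}(a_v-z)$ cancels, so that $A$ can be replaced by $L$. For an edge $(u,u')$, the product rule is $\nabla(\chi g)=\chi(u)\nabla g+g(u')\nabla\chi$. We obtain
$$\chi(v)\nabla_fg+g(v')\Gamma_{fe}=\sum_{f'=(u,u')}w_{f'}\Gamma_{f'e}\big(g(u')\Gamma_{ff'}-h(u')\nabla_{f'}g\big). \tag{5}$$

Since $\nabla_eg=\varphi(o)$, applying (c) once and then twice gives, for every edge $f'$,
$$|\Gamma_{f'e}\nabla_{f'}g|\le\frac{|\varphi(o)|}\theta,\qquad|\Gamma_{f'e}\Gamma_{ff'}\nabla_fg|\le\frac{|\varphi(o)|}{\theta^2}.$$
By (a), the entries of $g$ are bounded by $1/\theta$, while $\nabla_fg$ and the entries of $h$ are bounded by $\sqrt2/\theta$. Multiplying (5) by $\nabla_fg$, we get
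$$\frac{|\nabla_e\varphi|\,\theta^4}{2\Delta^2}\le|\chi(v)|(\nabla_fg)^2\le\left(\frac1{\theta^2}+\frac{3|E|}{\theta^3}\right)|\varphi(o)|\le\frac{2n^2}{\theta^3}|\varphi(o)| .$$
This is the claim. ∎

**Theorem 1.** *Under assumption (i), with probability at least $1-\delta$, every unit eigenvector $\psi$ of $H$ satisfies*
$$|\psi(v)|\ge(\delta/n)^C\,(2\rho\Delta)^{-C\operatorname{dist}(v,v_\psi)}\qquad\text{for all }v\in V,$$
*where $v_\psi$ is any vertex at which $|\psi|$ is maximal. In particular, $\min_k|\psi_k(o)|\ge e^{-CB_0}$.*

*Proof.* After replacing $\delta$ by $\delta/n^2$, it suffices to treat one vertex, which we call $o$, and one value $d$ of $\operatorname{dist}(o,v_\psi)$. The case $d=0$ is trivial. For $d\ge1$, set $\kappa=n(2\rho\Delta)^d$.

Let $\mathcal S$ be the set of pairs $(w,z)$ for which $A$ is singular, or (a) or (c) fails, or (b) fails at some $v\ne o$ within distance $d$ of $o$. We bound $\mu(\mathcal S)$ in three parts.

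- For each $w$, the conditions on $\|G\|$ and $|z-a_v|$ exclude a set of values $z$ of measure at most $4n\theta$.
- Lemma 3 gives $\mathbb P(|g(v)|<\theta)\le\kappa^C\theta^{1/4}$.
- For (c), write $\nabla_{f'}g=q/p$, with $p=\det A$ and $q$ multi-affine. We have $\partial_f(\nabla_{f'}g)=-\Gamma_{ff'}\nabla_fg$. If $q\equiv0$, then (c) holds for this pair of edges. Otherwise its failure implies, almost surely, that $|\partial_fq/q-\partial_fp/p|>1/\theta$. By Lemma 1, this has probability at most $2\sqrt{8\rho\theta}$.

Hence $\mu(\mathcal S)\le\kappa^C\theta^{1/4}$. With $\theta=(\delta/\kappa)^C$ and $C$ large enough, the conclusion of Lemma 2 holds with probability at least $1-\delta$.

On this event, let $H\psi=\lambda\psi$ with $\|\psi\|=1$ and $\operatorname{dist}(o,v_\psi)=d$. If $|\psi(o)|\ge n^{-1/2}/2$, we are done. Otherwise, since $|\psi(v_\psi)|\ge n^{-1/2}$, a shortest path from $o$ to $v_\psi$ contains a steep edge $e$. Take $w'$ from Lemma 2. Then
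$$\big(H(w')-\lambda I\big)\psi=(w_e'-w_e)(\nabla_e\psi)\,b_e ,$$
so that $\psi$ is a multiple of $Gb_e$, with $G$ evaluated at $(w',\lambda)$. Lemma 4 applies at this pair and yields $|\psi(o)|\ge\theta^7/(8n^{7/2}\Delta^2)\ge(\delta/\kappa)^C$. ∎

**Example 1.** The form of the bound cannot be improved. Take a path of $D-1$ edges starting at $o$, and attach $\Delta-1$ leaves to its other end, with $\Delta\ge9$. Let the units be identical and the weights lie in $[1/2,1]$. The largest Laplacian eigenvalue is at least $\Delta/2$. At the first $D-1$ vertices of the path, the eigenvalue equation gives $|\psi_n(v)|\le\frac4{\Delta-4}\max_{u\sim v}|\psi_n(u)|$. Hence $|\psi_n(o)|\le(4/(\Delta-4))^{D-1}$. ⋄

### 3.3 Separation of the eigenvalues

Damping blurs each eigenvalue together with all those lying within some distance $\eta$ of it. This effect is measured by
$$\Pi_k(\eta)=\prod_{l\ne k}\left(1+\frac{\eta^2}{(\lambda_k-\lambda_l)^2}\right)^{1/2}.$$

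**Proposition 1.** *Under assumption (i), for each $\eta>0$, with probability at least $1-\delta$, the spectrum of $H$ is simple and*
$$\max_k\Pi_k(\eta)\le(\rho n/\delta)^C\,n^{C\eta\rho nD^2}.$$

*Proof.* Take a tree of shortest paths rooted at $o$. Let $n_e$ be the number of vertices whose path to $o$ uses the tree edge $e$. Set $q_e=2\eta Dn_e$ on the tree and $q_e=0$ elsewhere, so that $\sum_e q_e\le2\eta nD^2$. The Cauchy–Schwarz inequality along each path gives
$$\eta I\preceq2\eta n\,\mathbf 1_o\mathbf 1_o^T+\sum_eq_eb_eb_e^T .$$

The function $P\mapsto|\det(A+iP)|$ is nondecreasing on real positive definite matrices. Indeed, with $X=(A+iP)^{-1}$, the derivative of its logarithm in a direction $Q\succeq0$ is $\operatorname{tr}(QXPX^*)\ge0$. Let $p=\det A$ and $p_o=\det A_{V\setminus o}$, and write $r_p=|p(w+iq)/p(w)|$. Since $p_o/p=G_{oo}$, we obtain
$$|\det(I+i\eta G)|\le r_p+2\eta n\|G\|\,r_{p_o}. \tag{6}$$

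Expanding $p(w+iq)=\sum_F\big(\prod_{e\in F}iq_e\big)\partial_Fp(w)$ and using Lemma 1, we find
$$\mathbb E\,r_p^s\le\prod_e\left(1+\frac{(2\rho q_e)^s}{1-s}\right).$$
Choose $1/(1-s)=2+\log n$. Then $s\ge1/2$ and $t^s\le3(t+1/n)$ for all $t\ge0$. As only $n-1$ of the $q_e$ are nonzero, $\mathbb E\,r_p^s\le r_*:=n^{C(1+\eta\rho nD^2)}$. The same bound holds for $p_o$.

Let $\mathcal S$ be the set where $pp_o=0$, or $\|G\|>1/\theta$, or $\max(r_p,r_{p_o})>(r_*/\theta)^2$. Then $\mu(\mathcal S)\le2(n+\Lambda)\theta$, and we apply Lemma 2 with $\theta=(\delta/\rho n)^C$.

By the Perron–Frobenius theorem, $\psi_1$ has constant sign. For $k\ge2$, the vector $\psi_k$ therefore changes sign and has a steep edge. Take the corresponding $w'$. By interlacing, the $n-1$ intervals $[\lambda_l,\lambda_{l+1}]$ contain eigenvalues of $H(w')$ with distinct indices. Each of these is at least as close to $\lambda_k$ as the farther endpoint of its interval. Hence $\Pi_k(\eta)\le|\det(I+i\eta G)|$, evaluated at $(w',\lambda_k)$, and (6) gives the claimed bound.

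Finally, $\Pi_1\le\Pi_2$ by comparison of the factors. The finiteness of all the products implies that the spectrum is simple. ∎

## 4 Identification from one node

### 4.1 Spectral identification

Let $\omega_k=(\lambda_k-\gamma^2)^{1/2}$, $\omega_{-k}=-\omega_k$, and $\nu_k=e^{(-\gamma+i\omega_k)\tau}$. The solution of (1) satisfies
$$x_o(j\tau)=\sum_{1\le|k|\le n}c_k\nu_k^j,\qquad c_{-k}=\bar c_k,\qquad2\operatorname{Re}c_k=\psi_k(o)\,\psi_k^Tx(0),\qquad|c_k|\le2\sqrt n . \tag{7}$$
Let $\Phi=(\nu_k^j)$, $0\le j<N$, be the associated $N\times2n$ Vandermonde matrix. The following consequence of Proposition 1 is proved in Appendix A.

**Lemma 5.** *If $N\ge CN_0$, then $\sigma_{\min}(\Phi)\ge e^{-CB}$ with probability at least $1-\delta$.*

We can now bound the error of DMD [21] applied to delayed copies of the time series, as proposed in [1]. The procedure is Algorithm 1 in Appendix B.

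**Theorem 2.** *Assume (i)–(iii), and let $C_0$ be a sufficiently large absolute constant. Let $N\ge C_0N_0$ and $\mathcal K=(Ne^B)^{C_0}$, with $N_0$ and $B$ given by (2). With probability at least $1-\delta$ over the weights and one reset, for every $\varepsilon\le1/\mathcal K$ and all admissible data, Algorithm 1 returns exactly $n$ values, and*
$$|\tilde\lambda_k-\lambda_k|\le\mathcal K\varepsilon,\qquad k=1,\dots,n.$$

*Proof.* Conditioning on all the coordinates of $x(0)$ except one at which $|\psi_k|$ is maximal, we see that $\mathbb P(|\psi_k^Tx(0)|\le t)\le t\sqrt n$. Combine this with Theorem 1 and Lemma 5, allowing a failure probability $\delta/3$ for each. With probability at least $1-\delta$,
$$\min_k|\psi_k(o)|\ge e^{-CB},\qquad\min_k|c_k|\ge e^{-CB},\qquad\sigma_{\min}(\Phi)\ge e^{-CB}. \tag{8}$$

Let $\mathcal D=\operatorname{diag}(\nu_k)$. The data matrices $X$ and $Y$ are within $N\varepsilon$, in operator norm, of
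$$X_0=\Phi\operatorname{diag}(c_k)\Phi^T,\qquad Y_0=\Phi\,\mathcal D\operatorname{diag}(c_k)\Phi^T .$$
The matrix $X_0$ has rank $2n$, and its smallest nonzero singular value $\sigma_*$ is at least $e^{-CB}$. For $C_0$ large, $N\varepsilon\le\sigma_*/4$, so that the algorithm keeps exactly $2n$ singular values.

With $U,\Sigma,W$ as in the algorithm, define the square matrices $P=U^T\Phi$ and $Q=\operatorname{diag}(c_k)\Phi^TW$. Then
$$\Sigma=PQ+E_0,\qquad U^TYW=P\mathcal DQ+E_1,\qquad\|E_0\|,\|E_1\|\le N\varepsilon .$$
We have $\sigma_{\min}(PQ)\ge\sigma_*/2$, $\|P\|\le N$, and $\|Q\|\le N^2$. Since $P^{-1}=Q(PQ)^{-1}$ and $Q^{-1}=(PQ)^{-1}P$, the matrices $E_j'=P^{-1}E_jQ^{-1}$ have norm at most $\varepsilon'=4N^4\varepsilon/\sigma_*^2$. The DMD matrix $T$ satisfies
$$P^{-1}TP=(\mathcal D+E_1')(I+E_0')^{-1},$$
which is within $4\varepsilon'$ of $\mathcal D$ when $\varepsilon'\le1/2$.

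Comparing two columns of $\Phi$ shows that $|\nu_k-\nu_l|\ge N^{-2}\sigma_{\min}(\Phi)$ for $k\ne l$. For $C_0$ large, the discs of radius $4\varepsilon'$ around the $\nu_k$ are therefore disjoint, and they avoid the real axis because they come in conjugate pairs. By the Bauer–Fike theorem and continuity, each disc contains exactly one eigenvalue of $T$.

Finally, $\lambda_k=|\log\nu_k|^2/\tau^2$. Since $e^{-1/4}\le|\nu_k|\le1$ and $|\arg\nu_k|\le1$, this expression is Lipschitz on the discs, with constant $C\Delta$. ∎

Suppose that $\Delta$, $\rho$, and $1/\delta$ are bounded and that $D=O(\log n)$. Then $O(n\log^3n)$ snapshots suffice, and
$$\log\mathcal K=O(\log n+\gamma n\log^3n). \tag{9}$$
For graphs of arbitrary degree and bounded diameter, $\mathcal K$ is polynomial in $n$ when $\gamma\le n^{-3/2}$.

**Remark 1 (Observability).** By (8), the linear map from $(x(0),\dot x(0))$ to the $N$ snapshots has smallest singular value at least $e^{-CB}$. The weakly damped networks above are thus observable from one node with a polynomially conditioned Gramian, in contrast to the situation studied in [7]. ⋄

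### 4.2 Identification of the full network

Each reset reveals the modal coordinates $\psi_k^Tx(0)$ up to fixed scale factors. These are orthogonal mixtures of independent non-Gaussian variables, and the mixing matrix is the matrix of eigenvectors. Algorithm 2 recovers it.

**Theorem 3.** *Assume (i)–(iii), and let $C_0$, $N$, and $\mathcal K$ be as in Theorem 2. Let $0<\alpha<1$ and $\varepsilon\le\alpha/\mathcal K$, and use $R\ge(n/\delta)^{C_0}\alpha^{-2}$ resets. With probability at least $1-\delta$, the output of Algorithm 2 satisfies*
$$|\tilde w_{uv}-w_{uv}|\le\alpha\quad(u\ne v),\qquad|\tilde a_v-a_v|\le\alpha,$$
*after a relabeling that sends the marked vertex to $o$. If $\alpha\le\delta/(\rho n^2)$, the pairs with $\tilde w_{uv}>\alpha$ are exactly the edges of $\mathcal G$, with probability at least $1-2\delta$.*

*Proof.* We use a bounded number of events, so that it suffices to bound the probability of failure by $C\delta$ and then rescale $\delta$. Assume (8) for the first reset. Choose the signs so that $\psi_k(o)>0$, and let $\Psi$ have columns $\psi_k$. For the $r$th reset, set $u^r=\sqrt3\,\Psi^Tx^r(0)$.

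We write $\approx$ for equality up to an error $(Ne^B)^C\varepsilon+(n/\delta)^CR^{-1/2}$. For $C_0$ large, this error is smaller than $\alpha$ times any prescribed power of $\delta/n$.

The least-squares amplitudes satisfy
$$\|\tilde c-c\|\le\|\tilde\Phi^+\|\big(\|\Phi-\tilde\Phi\|\,\|c\|+\sqrt N\varepsilon\big).$$
The proof of Theorem 2 gives $\|\Phi-\tilde\Phi\|\le(Ne^B)^C\varepsilon$. By (7) and (8), it follows that $s_k^r/\psi_k(o)\approx u_k^r$ for every $k$ and $r$.

Given the weights, the vectors $u^r$ are independent, have identity covariance, and have norm at most $\sqrt{3n}$. By Chebyshev's inequality, with probability at least $1-\delta$, all their empirical moments of orders two and four are within $(n/\delta)^CR^{-1/2}$ of their expectations. Hence $p_k/\psi_k(o)\approx1$ and $\tilde u^r\approx u^r$.

The vector $t=\Psi\zeta$ is standard Gaussian. With probability at least $1-2\delta$, we have $\|t\|^2\le n/\delta$ and $|t_v\pm t_{v'}|\ge\delta/n^2$ for all $v\ne v'$. The coordinates of $\sqrt3\,x^r(0)$ are independent and centered, with variance $1$ and fourth moment $9/5$. Therefore
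$$\tilde M\approx\mathbb E\big[(\zeta^Tu)^2uu^T\big]-\|\zeta\|^2I-2\zeta\zeta^T=-\tfrac65\,\Psi^T\operatorname{diag}(t_v^2)\,\Psi ,$$
where the expectation is over one reset.

The eigenvalues of the last matrix are separated by at least $\delta^2/n^4$, and its eigenvectors are the rows of $\Psi$. By the perturbation bound for eigenvectors of symmetric matrices, $O\approx S\Psi$ for some signed permutation matrix $S$. It follows that $\tilde H\approx SHS^T$.

The weights are the moduli of the off-diagonal entries of $H$, and $a_v=H_{vv}-\sum_uw_{uv}$, so that the signs in $S$ have no effect. The vector $(p_k)$ is close to row $o$ of $\Psi$, which identifies the marked vertex. The last assertion follows from $\mathbb P(\min_ew_e\le2\alpha)\le\alpha\rho n^2$. ∎

**Remark 2 (Source of the additional information).** It is shown in [1] that, for non-identical units, the eigenvalues of the dynamics need not determine the Laplacian spectrum. Theorem 3 also uses the distribution of the amplitudes, and it is essential that this distribution is not Gaussian. With standard Gaussian positions and zero velocities, the law of the output is unchanged when $H$ is conjugated by an orthogonal matrix that fixes $\mathbf 1_o$. ⋄

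### 4.3 Large diameter and strong damping: impossibility results

The terms involving $D$ and $\gamma n$ in (2) are not artifacts of DMD. In the next statement there is one reset, with $\dot x(0)=0$. The estimator may know the graph, the parameters $a_v$ and $\gamma$, and the law of the weights. It receives a suitably chosen signal that is within $\varepsilon$ of $x_o(t)$ throughout the observation interval. The proof is in Appendix A.

**Theorem 4.** *There are networks satisfying (i)–(iii) with the following properties.*

*(a) For every even $n\ge4$, there is a path of non-identical units, with $\rho=10$ and $D=n-1$, such that the following holds. If $\varepsilon\ge CTe^{-n/3}$, every estimator observing $[0,T]$ misses an eigenvalue by at least $1/(20n)$, with probability at least $1/2$.*

*(b) For infinitely many $n$, there is a tree of identical units, with $\Delta=3$, $\rho=20$, and $D\le C\log n$, such that the following holds. If $1/n\le\gamma\le1/2$ and $0<\varepsilon\le1/n$, every estimator observing $[0,\infty)$ misses an eigenvalue by at least*
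$$n^{-5}\exp\left(-\frac{C\log n\,\log^2(1/\varepsilon)}{\gamma n}\right),$$
*with probability at least $1/2$.*

For polynomial observation times, (a) shows that a number of digits proportional to $D$ can be necessary, even without damping.

In (b), suppose that $\gamma n/\log^2n\to\infty$. Then the error stays above $n^{-5-o(1)}$ for every inverse polynomial $\varepsilon$. Moreover, taking $\log(1/\varepsilon)$ to be a small multiple of $\gamma n/\log n$ shows that any method with failure probability below $1/2$ has $\log\mathcal K\ge c\gamma n/\log n$. Thus (9) is optimal up to logarithmic factors.

## 5 Conclusion

On any connected undirected graph with bounded independent weights of bounded density, every mode reaches every node, with high probability, with an amplitude bounded below in terms of the distance. For linear oscillators on graphs of bounded degree and logarithmic diameter, with damping slightly below $1/n$, one node measured to $O(\log n)$ digits therefore reveals the whole spectrum. Under uniform resets it also reveals the whole network. When the damping is slightly above $1/n$, there are such graphs for which no method using one reset has polynomially bounded error amplification.

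**Perspectives.** We have not optimized the absolute constants, and the resulting exponents are large. The proofs use the symmetry of $H$ and the independence of the weights, so that directed and unweighted graphs require other arguments. Theorem 4 concerns one reset and specific graphs. It remains open whether many non-Gaussian resets can compensate for strong damping.

## Appendix A. Proofs

### A.1 Proof of Lemma 5

Let $\gamma'=\max\{\gamma,\,1/(2\rho\sqrt\Delta\,nD^2)\}$ and $\nu_k'=e^{(-\gamma'+i\omega_k)\tau}$. Replacing $\nu_k$ by $\nu_k'$ multiplies each row of $\Phi$ by a factor at most one. It thus suffices to treat the $\nu_k'$. With $\eta=8\gamma'\sqrt\Lambda$, Proposition 1 gives $\max_k\Pi_k(\eta)\le e^{CB}$ with probability at least $1-\delta$.

Consider the Blaschke product
$$\beta_k(z)=\prod_{l\ne k}\frac{z-\nu_l'}{1-\overline{\nu_l'}\,z},$$
where $l$ ranges over $\pm1,\dots,\pm n$. Since $|\omega_k-\omega_l|\tau\le2$ and $\gamma'\tau\le1/4$,
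$$|\beta_k(\nu_k')|^{-2}=\prod_{l\ne k}\left(1+\frac{\sinh^2(\gamma'\tau)}{\sin^2((\omega_k-\omega_l)\tau/2)}\right)\le\prod_{l\ne k}\left(1+\frac{16\gamma'^2}{(\omega_k-\omega_l)^2}\right).$$
The factor $l=-k$ is at most $4$. For the others, $|\omega_k-\omega_l|\ge|\lambda_{|k|}-\lambda_{|l|}|/(2\sqrt\Lambda)$. Hence $|\beta_k(\nu_k')|^{-1}\le2\Pi_{|k|}(\eta)^2\le e^{CB}$.

For a unit vector $\xi\in\mathbb C^{2n}$, let $h_j=\sum_l\xi_l(\nu_l')^j$ for $j\ge0$. The Taylor coefficients of $\beta_k$ have $\ell^2$ norm one, and their bilinear pairing with $h$ equals $\xi_k\beta_k(\nu_k')$. Choosing $k$ with $|\xi_k|\ge(2n)^{-1/2}$, we obtain $\|h\|_{\ell^2}\ge e^{-CB}$. On the other hand,
$$\sum_{j\ge N}|h_j|^2\le\frac{2n\,e^{-2N\gamma'\tau}}{\gamma'\tau}\le e^{CB-2N\gamma'\tau}.$$
By (2), $N_0\gamma'\tau\ge cB$. If $N/N_0$ is a large enough constant, the tail is at most half of $\|h\|_{\ell^2}^2$, and the lemma follows. ∎

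### A.2 Proof of Theorem 4

The solution of (1) is $x(t)=F_t(H)x(0)+S_t(H)\dot x(0)$, where
$$S_t(z)=e^{-\gamma t}\,\frac{\sin\omega t}{\omega},\qquad F_t(z)=e^{-\gamma t}\cos\omega t+\gamma S_t(z),\qquad\omega=(z-\gamma^2)^{1/2}.$$
If $z\in\mathbb C$ is within distance $\gamma$ of $J$, then $\operatorname{Re}\omega\ge1/2$ and $|\operatorname{Im}\omega|\le\gamma$. For such $z$,
$$|F_t(z)|\le2,\qquad|S_t(z)|\le2\qquad\text{for all }t\ge0. \tag{10}$$

**Part (a).** Take the path $1,\dots,n$ with $o=1$ and weights uniform on $[0,0.1]$. Set $a_v=1$ on the first half and $a_v=2$ on the second half. The eigenvalue equation gives $|\psi_k(v)|\le0.4\max_{u\sim v}|\psi_k(u)|$ on the first half if $\lambda_k\ge1.7$, and on the second half otherwise. If $e$ is the last edge, it follows that
$$|\psi_k(o)\nabla_e\psi_k|\le2\cdot0.4^{\,n/2-1}\qquad\text{for all }k .$$

Let $x'$ be the solution with the same initial state and with $w_e$ replaced by zero. Duhamel's formula gives
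$$x_o(t)-x_o'(t)=-w_e\int_0^t\sum_kS_{t-s}(\lambda_k)\,\psi_k(o)\,\nabla_e\psi_k\,\nabla_ex'(s)\,ds .$$
By (10), its modulus on $[0,T]$ is at most $Cn^{3/2}T\,0.4^{\,n/2}\le CTe^{-n/3}$. The signal $x_o'$ is therefore admissible, and it does not depend on $w_e$.

Given the other weights, an estimate of all the eigenvalues within $1/(20n)$ confines $w_e$, through the trace of $H$, to an interval of length $1/20$. This succeeds with probability at most $1/2$.

**Part (b): the network.** Take a complete binary tree with root $o$ and $M=2^m$ leaves, with $m$ large. Join each leaf to the first vertex of a new path with $4m+2$ vertices. Then $M\ge cn/\log n$. Set $a_v=1$. The last edge of the $j$th path has a weight $u_j$ uniform on $[1/2,1]$. All the other weights are uniform on $[0,1/20]$, and we condition on them.

These other edges form a Laplacian of norm at most $0.3$. Hence $L$ has exactly $M$ eigenvalues in $[1,\infty)$, and the remaining ones are at most $0.3$.

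The Laplacian of the $j$th path alone has a simple largest eigenvalue $f_j(u_j)\ge2u_j$, with unit eigenvector $\phi_j$. The derivative $f_j'$ is the squared gradient of $\phi_j$ on the last edge. Since $u_jf_j'\ge f_j-0.3$, we have $1\le f_j'\le2$. At the first $4m$ vertices of the path, $|\phi_j(v)|\le\frac19\max_{u\sim v}|\phi_j(u)|$. Extending $\phi_j$ by zero, we get
$$\|(L-f_jI)\phi_j\|\le9^{-4m}\le M^{-12}. \tag{11}$$

**Part (b): the spectrum is spread out.** Partition $[1/2,1]^M$ into cubes of side $M^{-4}$. Call a cube good if the $f_j$ are $M^{-3}$-separated throughout it. The $f_j(u_j)$ are independent with densities at most $2$, so that they are $2M^{-3}$-separated with probability at least $1-4/M$. In that case $u$ lies in a good cube.

On a good cube, (11) shows that the $M$ largest eigenvalues of $L$ are within $M^{-12}$ of the $f_j$, in a fixed order. Their eigenvectors are within $CM^{-9}$ of $\pm\phi_j$. The Jacobian of these eigenvalues with respect to $u$ is therefore $\operatorname{diag}(f_j')$, up to entries of size $CM^{-9}$.

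Integrating along segments, we see that the spectra at two points $u,u'$ of the cube differ by at least $\|u-u'\|_\infty/2$ in the maximum norm. Conditionally on a good cube, a fixed list thus matches the spectrum within $\alpha$ with probability at most $(4\alpha M^4)^M$.

**Part (b): there are few distinguishable signals.** Here $J=[1,8]$. Its Bernstein ellipse of parameter $e^{\gamma/4}$ lies within distance $\gamma$ of $J$. A function analytic and bounded by $2$ inside this ellipse has $j$th Chebyshev coefficient at most $4e^{-\gamma j/4}$ [22, Theorem 8.1]. Let $T_j$ be the Chebyshev polynomials of $J$. By (10),
$$x_o(t)=\sum_{j\ge0}\hat F_j(t)\,m_j,\qquad|\hat F_j(t)|\le4e^{-\gamma j/4},\qquad m_j=\mathbf 1_o^TT_j(H)x(0),$$
where $|m_j|\le\sqrt n$ and the functions $\hat F_j$ do not depend on the weights or on the initial state.

Keep the first $K=\lceil C\gamma^{-1}\log(1/\varepsilon)\rceil$ terms, and round each $m_j$ to a multiple of $\varepsilon/(8K)$. Since $\gamma\ge1/n\ge\varepsilon$, the result is within $\varepsilon$ of $x_o$ on $[0,\infty)$. It belongs to a fixed family of
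$$\mathcal N\le\exp\big(C\gamma^{-1}\log^2(1/\varepsilon)\big)$$
signals.

Give this signal to the estimator. Once its internal randomness is fixed, it can return at most $\mathcal N$ different lists. Its probability of reaching accuracy $\alpha$ is at most $4/M+\mathcal N(4\alpha M^4)^M$. For $\alpha=n^{-5}\mathcal N^{-1/M}$ and $M$ large, this is less than $1/2$. ∎

## Appendix B. Algorithms

**Algorithm 1 (Spectral identification).**

1. Form the $N\times N$ matrices $X=(y_{j+l})$ and $Y=(y_{j+l+1})$, with $0\le j,l<N$.
2. Compute the singular value decomposition of $X$, and keep the part $U\Sigma W^T$ with singular values larger than $N\varepsilon$.
3. Compute the eigenvalues $\tilde\nu_k$ of $T=U^TYW\Sigma^{-1}$.
4. For those with positive imaginary part, return $\tilde\lambda_k=|\log\tilde\nu_k|^2/\tau^2$ in increasing order.

**Algorithm 2 (Full identification).**

1. Apply Algorithm 1 to the first reset, and form $\tilde\Phi=(\tilde\nu_k^j)_{0\le j<N}$ from all the eigenvalues of $T$.
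2. For each reset $r$, compute $\tilde c^{\,r}=\tilde\Phi^+(y_0^r,\dots,y_{N-1}^r)^T$, where $\tilde\Phi^+$ is the pseudoinverse. Set $s_k^r=2\sqrt3\operatorname{Re}\tilde c_k^{\,r}$ for $k=1,\dots,n$.
3. Set $p_k=\big(R^{-1}\sum_r(s_k^r)^2\big)^{1/2}$ and $\tilde u_k^r=s_k^r/p_k$.
4. Draw a standard Gaussian vector $\zeta\in\mathbb R^n$ and form
$$\tilde M=\frac1R\sum_r(\zeta^T\tilde u^r)^2\,\tilde u^r(\tilde u^r)^T-\|\zeta\|^2I-2\zeta\zeta^T .$$
5. Let the rows of $O$ be orthonormal eigenvectors of $\tilde M$, and set $\tilde H=O\operatorname{diag}(\tilde\lambda_k)O^T$.
6. Return $\tilde w_{uv}=|\tilde H_{uv}|$ for $u\ne v$ and $\tilde a_v=\tilde H_{vv}-\sum_{u\ne v}\tilde w_{uv}$. Mark the vertex that maximizes $|(Op)_v|$.

## References

[1] A. Mauroy and J. Hendrickx, Spectral identification of networks using sparse measurements, *SIAM J. Appl. Dyn. Syst.* 16 (2017); arXiv:1601.04364.

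[2] M. Timme and J. Casadiego, Revealing networks from dynamics: an introduction, *J. Phys. A* 47 (2014).

[3] J. Gonçalves and S. Warnick, Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks, *IEEE Trans. Automat. Control* 53 (2008).

[4] T. Sahai, A. Speranzon, and A. Banaszuk, Hearing the clusters of a graph: a distributed algorithm, *Automatica* 48 (2012).

[5] M. Franceschelli, A. Gasparri, A. Giua, and C. Seatzu, Decentralized estimation of Laplacian eigenvalues in multi-agent systems, *Automatica* 49 (2013).

[6] H. Zhu, S. Klus, and T. Sahai, A dynamic mode decomposition approach for decentralized spectral clustering of graphs, arXiv:2203.00004.

[7] F. Pasqualetti, S. Zampieri, and F. Bullo, Controllability metrics, limitations and algorithms for complex networks, *IEEE Trans. Control Netw. Syst.* 1 (2014).

[8] G. Lindmark and C. Altafini, Minimum energy control for complex networks, *Sci. Rep.* 8 (2018).

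[9] C. Poignard, T. Pereira, and J. P. Pade, Spectra of Laplacian matrices of weighted graphs: structural genericity properties, *SIAM J. Appl. Math.* 78 (2018).

[10] S. Pineda Montoya, E. Gallego González, J. Porras Barrera, and J. H. Rúa Muñoz, Laplacian eigenvectors of generically weighted graphs have pairwise distinct coordinates, arXiv:2611.21979.

[11] N. J. Christoffersen, K. Luh, H. H. Nguyen, and J. Wang, Eigenvalue gaps of the Laplacian of random graphs, arXiv:2501.00234.

[12] I. Goldsheid and S. Sodin, Lower bounds on Anderson-localised eigenfunctions on a strip, *Comm. Math. Phys.* 392 (2022).

[13] A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, *Proc. STOC* (2015).

[14] B. Simon and T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, *Comm. Pure Appl. Math.* 39 (1986).

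[15] M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, *Comm. Math. Phys.* 157 (1993).

[16] J.-M. Combes, F. Germinet, and A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, *J. Stat. Phys.* 135 (2009).

[17] P. Comon, Independent component analysis, a new concept?, *Signal Process.* 36 (1994).

[18] D. Hsu and S. M. Kakade, Learning mixtures of spherical Gaussians: moment methods and spectral decompositions, *Proc. ITCS* (2013).

[19] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001).

[20] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004).

[21] J. H. Tu, C. W. Rowley, D. M. Luchtenburg, S. L. Brunton, and J. N. Kutz, On dynamic mode decomposition: theory and applications, *J. Comput. Dyn.* 1 (2014).

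[22] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.
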